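\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}

\title{Tighter upper bounds on the length of quasi--MDS codes:\\ large dimension and a binary case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $\F_q$-linear QMDS code with blocks of size $r$ and dimension $k=er+r_0$, where $e\geq1$ and $0<r_0<r$, is known to have length $n\leq e-1+\mu_q(r+r_0,r_0)$. Here $\mu_q(v,s)$ is the maximum size of a partial $s$-spread in $\F_q^v$. We improve this bound in two regimes. First, put $\theta=(q^{2r-r_0}-1)/(q^{r-r_0}-1)$. If $e+2>2\theta$, we show that $r_0$ may be replaced by $r_0+1$. Moreover, for fixed $q$ and $r_0$, with $r\to\infty$ and $e/q^r\to\eta>1$, we lower the leading term of the bound, and the resulting estimate for $(n-e-q^r)/q^r$ decays exponentially in $\eta$. Second, for $q=2$, $r_0=1$ and every $e\geq3$ we prove $n\leq 2^{r+1}+e-4$, which is two less than the known bound.
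\end{abstract}

\section{Introduction}

The length of a code that meets the Singleton bound is limited by the size of its alphabet. For codes that are linear over the alphabet, this is the subject of the MDS conjecture; see \cite{chen-even,chen-five} for recent work. Much less is known when the code is only linear over a subfield.

We consider $\F_q$-linear codes in $\F_q^{rn}$ with the folded Hamming distance, which counts the blocks of size $r$ in which two words differ. A code of dimension $k$ and minimum distance $d=n-\lceil k/r\rceil+1$ is called quasi-MDS, or QMDS \cite{folded}, and also fractional MDS \cite{blp}. Write $k=er+r_0$ with $e\geq1$ and $0<r_0<r$, so that $d=n-e$. Such codes can be longer than Reed--Solomon codes over the same alphabet \cite{blp,bartoli,krotov,folded}.

Our goal is to bound $n$. Ball, Lavrauw and Popatia \cite[Th.~14]{blp} proved that
\begin{equation}\label{eq:blp}
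n\leq e-1+q^r+\frac{q^r-1}{q^{r_0}-1},
\end{equation}
and it follows from Krotov and Kurz \cite[Th.~3]{krotov} that the inequality is strict if $q$ is odd and $e\geq2$. Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros \cite{source} refined (\ref{eq:blp}) by a reduction to partial spreads. The case of their reduction from which their explicit bounds are derived is
\begin{equation}\label{eq:source}
n\leq e-1+\mu_q(r+r_0,r_0),
\end{equation}
where $\mu_q(v,s)$ is the maximum size of a partial $s$-spread in $\F_q^v$. Combined with \cite{drake,honold,nastase}, this lowers (\ref{eq:blp}) when $r_0\nmid r$. However, large partial spreads exist, so no estimate for $\mu_q$ can lower (\ref{eq:blp}) by more than $q^{r_0}$ in this way.

The proof of (\ref{eq:source}) looks at a single shortening of the code. Our approach is to compare different shortenings. Put $\theta=(q^{2r-r_0}-1)/(q^{r-r_0}-1)$, which is close to $q^r$ when $q^{r-r_0}$ is large. In Section 3 we use the dual code to prove our main result, Theorem \ref{thm:reduction}: if $e+2>2\theta$, then
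\begin{equation}\label{eq:main}
n\leq e-1+\mu_q(r+r_0+1,r_0+1).
\end{equation}
This divides the last term of (\ref{eq:blp}) by more than $q$. The same theorem gives an intermediate bound for $\theta<e+2\leq2\theta$. In Section 4 we obtain a bound that keeps improving as $e/q^r$ grows (Theorem \ref{thm:balls}). Together, they show that for fixed $q$ and $r_0$, if $r\to\infty$ and $e/q^r\to\eta>1$, then
\begin{equation}\label{eq:asymptotic}
n\leq e+q^r+\frac{q^r}{g(\eta)q^{r_0}-1}+o(q^r),\qquad
g(\eta)=\begin{cases}
\dfrac{\eta^2}{\eta^2-2\eta+2}&\text{if }1<\eta\leq2,\\[3mm]
\max\left\{q,\dfrac{\eta^{\lfloor\eta\rfloor}}{\lfloor\eta\rfloor!}\right\}&\text{if }\eta>2.
\end{cases}
\end{equation}
Here $g(\eta)>1$, whereas both (\ref{eq:blp}) and (\ref{eq:source}) correspond to $g=1$.

In Section 5 we treat $q=2$ and $r_0=1$, where (\ref{eq:blp}) and (\ref{eq:source}) both read $n\leq2^{r+1}+e-2$. This value is attained for $e=1$ and $e=2$ \cite[Ths.~23 and 24]{blp}. We show that $n\leq2^{r+1}+e-4$ for all $e\geq3$ (Theorem \ref{thm:binary}). Outside this binary case, we claim no improvement for $e\leq q^r$.

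\section{Background and notation}

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. A word $\mathbf c\in\F_q^{rn}$ consists of blocks $\mathbf c_1,\ldots,\mathbf c_n\in\F_q^r$, and its weight is the number of nonzero blocks.

\begin{definition}[\cite{folded}]
A code of type $[n,r,k,d]$ is a $k$-dimensional subspace $\mathcal C\subseteq\F_q^{rn}$ whose minimum nonzero weight is $d$. It is QMDS if $d=n-\lceil k/r\rceil+1$. Its dual $\mathcal C^\perp$ is taken with respect to the usual inner product of $\F_q^{rn}$.
\end{definition}

Throughout the paper, $k=er+r_0$ with integers $e\geq1$ and $0<r_0<r$, and
\[
Q=q^r,\qquad \lambda=q^{r_0},\qquad R=q^{r-r_0},\qquad \theta=\frac{QR-1}{R-1}=Q+\frac{Q-1}{R-1}.
\]
Thus $Q=\lambda R$ and $Q+1\leq\theta\leq2Q-1$. A QMDS code has $\lambda Q^e$ words, and two distinct words agree in at most $e$ blocks.

\subsection{Partial spreads}

\begin{definition}
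A partial $s$-spread in $\F_q^v$ is a set of $s$-dimensional subspaces, any two of which meet in $\{0\}$. Its maximum size is denoted by $\mu_q(v,s)$.
\end{definition}

Counting nonzero vectors gives the packing bound
\begin{equation}\label{eq:packing}
\mu_q(r+s,s)\leq\frac{q^{r+s}-1}{q^s-1}=Q+\frac{Q-1}{q^s-1}.
\end{equation}
We will also use the following known results.

\begin{proposition}[\cite{beutelspacher,nastase}]\label{prop:spreads}
Let $v=as+\rho$ with $a\geq2$ and $0\leq\rho<s$. Then
\[
\mu_q(v,s)\geq\frac{q^v-q^{s+\rho}}{q^s-1}+1,
\]
and equality holds if $s>\frac{q^\rho-1}{q-1}$.
\end{proposition}

\subsection{Relation between subspace families and the dual code}

Let $\mathcal C$ be a QMDS code with generator matrix $G=(G_1|\ldots|G_n)$, where each $G_i$ has size $k\times r$. As in \cite{bartoli,source}, put $U_i=\{\mathbf u\in\F_q^k:\mathbf uG_i=0\}$, a subspace of codimension at most $r$. For $I\subseteq[n]$ define
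\[
U_I=\bigcap_{i\in I}U_i,\qquad D_I=\{\mathbf v\in\mathcal C^\perp:\mathbf v_j=0\text{ for all }j\notin I\},
\]
with $U_\emptyset=\F_q^k$.

\begin{lemma}\label{lem:dimensions}
For every $I\subseteq[n]$ we have $\dim U_I=k-r|I|+\dim D_I$. If $|I|\geq e+1$, then $U_I=\{0\}$ and $\dim D_I=r|I|-k$.
\end{lemma}

\begin{proof}
The $k\times r|I|$ matrix formed by the blocks $G_i$ with $i\in I$ has left kernel $U_I$, and its right kernel is isomorphic to $D_I$. So its rank is $k-\dim U_I=r|I|-\dim D_I$. A nonzero codeword has at most $e$ zero blocks, which gives the second claim.
\end{proof}

\section{A sharper reduction to partial spreads: the case $e+2>\theta$}

An MDS code with $d\geq3$ has dimension less than $Q$ over its alphabet \cite[Th.~16]{blp}. There is no such restriction on QMDS codes. For instance, a partial $r$-spread of size $QR+1$ in $\F_q^{3r-r_0}$ provides the parity-check blocks of a QMDS code with $d=3$ and $e=QR-2$. In this section we show that a large value of $e$ restricts $d=n-e$ instead.

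\subsection{The reduction}

We start by recording how a dual codeword of small weight affects the argument of \cite{source}. The case $j=0$ of the next lemma is (\ref{eq:source}).

\begin{lemma}\label{lem:defect}
Let $\mathcal C$ be a QMDS code of type $[n,r,k,d]$ and let $j\geq0$ be an integer. If $\dim D_T\geq j$ for some $T\subseteq[n]$ with $|T|=e-1$, then
\[
n\leq e-1+\mu_q(r+r_0+j,r_0+j).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dimensions}, $U_T$ contains a subspace $U$ of dimension $r+r_0+j$. For each $i\notin T$, the intersection $U\cap U_i$ contains a subspace $V_i$ of dimension $r_0+j$. For distinct $i,i'\notin T$ we have $V_i\cap V_{i'}\subseteq U_{T\cup\{i,i'\}}=\{0\}$. Hence these $n-e+1$ subspaces form a partial spread in $U$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $\mathcal C$ be a QMDS code of type $[n,r,k,d]$, where $k=er+r_0$ and $0<r_0<r$.
\begin{enumerate}
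\item If $e+2>2\theta$, then
\[
n\leq e-1+\mu_q(r+r_0+1,r_0+1).
\]
\item If $\theta<e+2\leq2\theta$, then
\[
n\leq e-1+\frac{q^{r+r_0}-1}{q^{r_0}-1+\xi},\qquad\text{where}\quad \xi=\frac{2(q^r-q^{r_0})(e+2-\theta)}{(e+1)(e+2)}>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $e+2>\theta$, and recall that $n-e+1=d+1$. The bound in Item 2 is equivalent to
\begin{equation}\label{eq:item2}
(d+1)(\lambda-1+\xi)\leq\lambda Q-1.
\end{equation}
The proof has three steps.

\medskip\noindent
\textbf{Step 1:} We show that (\ref{eq:main}) implies (\ref{eq:item2}). The inequality of arithmetic and geometric means gives $4(\theta-1)(e+2-\theta)\leq(e+1)^2$. Since $\theta-1\geq Q$, we get
\[
\xi\leq\frac{Q-\lambda}{2(\theta-1)}\leq\frac12-\frac1{2Q}.
\]
Put $B=Q+\frac{Q-1}{2\lambda-1}=\frac{2\lambda Q-1}{2\lambda-1}$. If (\ref{eq:main}) holds, then $d+1\leq B$ by (\ref{eq:packing}) and $q\geq2$. As $B\geq Q$, it follows that
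\[
(d+1)(\lambda-1+\xi)\leq B\Big(\lambda-\frac12\Big)-\frac B{2Q}\leq\Big(\lambda Q-\frac12\Big)-\frac12=\lambda Q-1.
\]

It remains to prove that, if (\ref{eq:main}) fails, then $e+2\leq2\theta$ and (\ref{eq:item2}) holds. So assume that (\ref{eq:main}) fails. By Lemma \ref{lem:defect} with $j=1$,
\begin{equation}\label{eq:independent}
D_T=\{0\}\quad\text{whenever }|T|=e-1.
\end{equation}
Also $n\geq e+2$, because $r\geq r_0+1$ gives $\mu_q(r+r_0+1,r_0+1)\geq2$.

\medskip\noindent
\textbf{Step 2:} Let $S\subseteq[n]$ have size $e+2$. By Lemma \ref{lem:dimensions}, $|D_S|=QR$ and $|D_{S\setminus\{i\}}|=R$ for each $i\in S$. Let $N_z$ be the number of nonzero words of $D_S$ with exactly $z$ zero blocks in $S$. By (\ref{eq:independent}), $N_z=0$ for $z\geq3$. Counting the nonzero words, and then their zero blocks, we obtain
\[
N_0+N_1+N_2=\theta(R-1),\qquad N_1+2N_2=(e+2)(R-1).
\]
The second sum is at most twice the first, so $e+2\leq2\theta$. This proves Item 1. Subtracting the two equations also gives
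\begin{equation}\label{eq:N2}
\sum_{I\subseteq S,\ |I|=e}(|D_I|-1)=N_2\geq(e+2-\theta)(R-1).
\end{equation}

\medskip\noindent
\textbf{Step 3:} Average (\ref{eq:N2}) over all sets $S$. The mean of $|D_I|-1$ over all $I\subseteq[n]$ of size $e$ is then at least
\[
\frac{(e+2-\theta)(R-1)}{\binom{e+2}2}=\frac{\xi}{\lambda}.
\]
For these sets, Lemma \ref{lem:dimensions} gives $|U_I|=\lambda|D_I|$, so the mean of $|U_I|-1$ is at least $\lambda-1+\xi$. Each $I$ can be written as $T\cup\{i\}$ with $|T|=e-1$ in exactly $e$ ways. Hence some $T$ of size $e-1$ satisfies
\[
\sum_{i\notin T}\big(|U_{T\cup\{i\}}|-1\big)\geq(d+1)(\lambda-1+\xi).
\]
The subspaces $U_{T\cup\{i\}}$ lie in $U_T$ and meet pairwise in $\{0\}$. Moreover, $|U_T|=\lambda Q$ by (\ref{eq:independent}) and Lemma \ref{lem:dimensions}. So the sum is at most $\lambda Q-1$, and (\ref{eq:item2}) follows.
\end{proof}

\begin{remark}
The fact that linearly dependent blocks lower the packing bound appears in \cite[Th.~15]{blp} and \cite[Lemma~3]{krotov}, where the dependence is a hypothesis. In Theorem \ref{thm:reduction} it is forced by the parameters. Step 2 is modelled on the classical bound for the dimension of linear near-MDS codes \cite{dodunekov}. We do not assume that $\mathcal C^\perp$ is QMDS; for that case see \cite{bartoli,folded}.
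\end{remark}

\subsection{First consequences}

Any upper bound for partial spreads may be inserted in Item 1 of Theorem \ref{thm:reduction}. We state two instances.

\begin{corollary}\label{cor:explicit}
Let $\mathcal C$ be a QMDS code of type $[n,r,k,d]$, where $k=er+r_0$, $0<r_0<r$ and $e+2>2\theta$. Then
\[
n\leq e-1+q^r+\frac{q^r-1}{q^{r_0+1}-1}.
\]
If in addition $r_0\geq\frac{q^{r-r_0-1}-1}{q-1}$, then $n\leq e+q^r$.
\end{corollary}

\begin{proof}
The first bound follows from (\ref{eq:packing}). For the second, put $s=r_0+1$ and $\rho=r-r_0-1$. Then $r+r_0+1=2s+\rho$ and $s>\frac{q^\rho-1}{q-1}\geq\rho$. Proposition \ref{prop:spreads} gives $\mu_q(2s+\rho,s)=q^r+1$.
\end{proof}

\begin{remark}
Suppose that $r\geq2r_0$. Then $\mu_q(r+r_0,r_0)\geq Q+R+1$ by Proposition \ref{prop:spreads}, so the right-hand side of (\ref{eq:source}) is at least $e+Q+R$. For $e+2>2\theta$, Corollary \ref{cor:explicit} gives
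\[
n<e-1+Q+\frac{R}{q-1/2}.
\]
Thus it improves (\ref{eq:source}) by more than $R/3$, whatever the exact value of $\mu_q(r+r_0,r_0)$ may be.
\end{remark}

\section{Tighter bounds when $e/q^r$ is large}

\subsection{A general bound using Hamming balls}

Shortening selects codewords that agree in $e-1$ fixed blocks. The packing argument only needs any two selected codewords to agree in $e-1$ blocks, and these blocks may depend on the pair. When $e>Q$, a Hamming ball selects more codewords than shortening does. The next proof combines the Bassalygo--Elias averaging argument with Plotkin's count. A related combination was used by Kaipa \cite{kaipa} to bound asymptotic rates over a fixed alphabet.

\begin{theorem}\label{thm:balls}
Let $\mathcal C$ be a QMDS code of type $[n,r,k,d]$, where $k=er+r_0$, $e\geq1$ and $0<r_0<r$. For an integer $t\geq0$, put
\[
\lambda_t=\frac{\lambda}{Q^{2t}}\sum_{i=0}^t\binom{e+2t-1}{i}(Q-1)^i.
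\]
If $\lambda_t>1$, then
\[
n\leq e-1+2t+q^r+\frac{q^r-1}{\lambda_t-1}.
\]
\end{theorem}

\begin{proof}
Put $N=e+2t-1$. We may assume that $n>N$. For $\mathbf z\in\F_q^{rN}$, let $\mathcal L_{\mathbf z}$ be the set of codewords whose first $N$ blocks differ from those of $\mathbf z$ in at most $t$ places. The mean of $|\mathcal L_{\mathbf z}|$ over all $\mathbf z$ is
\[
\frac{\lambda Q^e}{Q^N}\sum_{i=0}^t\binom Ni(Q-1)^i=\lambda_tQ.
\]
Fix $\mathbf z$ such that $L=|\mathcal L_{\mathbf z}|\geq\lambda_tQ>Q$.

Two distinct words of $\mathcal L_{\mathbf z}$ agree in at least $N-2t=e-1$ of the first $N$ blocks. Hence they agree in at most one of the other $n-N$ blocks. On the other hand, a block takes at most $Q$ values. By the Cauchy--Schwarz inequality, at least $L^2/Q-L$ ordered pairs of distinct words of $\mathcal L_{\mathbf z}$ agree in any given block. Therefore
\[
(n-N)\Big(\frac{L^2}{Q}-L\Big)\leq L(L-1),
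\]
and so
\[
n-N\leq Q+\frac{Q(Q-1)}{L-Q}\leq Q+\frac{Q-1}{\lambda_t-1}.\qedhere
\]
\end{proof}

The choice $t=0$ recovers (\ref{eq:blp}). For larger $t$ we have the following explicit form, in which $t^t/t!\geq2^{t-1}$.

\begin{corollary}
In the setting of Theorem \ref{thm:balls}, suppose that $2\leq t<q^r$ and $e>tq^r$. Then
\[
n\leq e-1+2t+q^r+\frac{q^r-1}{q^{r_0}\,t^t/t!-1}.
\]
\end{corollary}

\begin{proof}
We have $\binom{e+2t-1}{t}\geq(e+t)^t/t!$ and
\[
(e+t)(Q-1)\geq(tQ+t+1)(Q-1)=tQ^2+Q-1-t\geq tQ^2.
\]
Keeping only the term $i=t$ in the definition of $\lambda_t$ gives $\lambda_t\geq\lambda t^t/t!>1$.
\end{proof}

\subsection{Comparison with the known bounds}

\begin{corollary}\label{cor:asymptotic}
Fix $q$, $r_0$ and a real number $\eta>1$. Every sequence of QMDS codes with $k=er+r_0$, $r\to\infty$ and $e/q^r\to\eta$ satisfies (\ref{eq:asymptotic}).
\end{corollary}

\begin{proof}
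Since $R\to\infty$, we have $\theta/Q\to1$. For the codes to which Item 2 of Theorem \ref{thm:reduction} applies, $\xi\to2(\eta-1)/\eta^2$ and
\[
\frac{\lambda Q}{\lambda-1+\xi}=Q+\frac{Q}{\lambda/(1-\xi)-1}.
\]
This gives the bound with $\eta^2/(\eta^2-2\eta+2)$ in place of $g(\eta)$. For the codes to which Item 1 applies, Corollary \ref{cor:explicit} gives it with $q$ in place of $g(\eta)$. For large $r$, Item 2 applies if $\eta<2$ and Item 1 applies if $\eta>2$. If $\eta=2$, then one of them applies, and either suffices because $q\geq2=g(2)$.

Finally, if $\eta>2$, apply Theorem \ref{thm:balls} with $t=\lfloor\eta\rfloor$, for which $\lambda_t\to\lambda\eta^t/t!>1$.
\end{proof}

By (\ref{eq:packing}) and Proposition \ref{prop:spreads}, the right-hand side of (\ref{eq:source}) equals $e+Q+Q/(\lambda-1)+o(Q)$ in this setting. So Corollary \ref{cor:asymptotic} gains a positive multiple of $q^r$ for every $\eta>1$.

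\begin{remark}
The following table gives upper bounds on $n-e-Q$ for $Q=4096$ and $r_0=1$. Here (\ref{eq:blp}) and (\ref{eq:source}) coincide.
\[
\begin{array}{c|c|c|ccc}
q & r & \text{bound (\ref{eq:source})} & e=3Q/2 & e=3Q & e=5Q\\
\hline
2 & 12 & 4094 & 1575 & 514 & 87\\
4 & 6 & 1364 & 660 & 243 & 46\\
8 & 4 & 584 & 305 & 64 & 26
\end{array}
\]
The column $e=3Q/2$ and the entry $64$ come from Theorem \ref{thm:reduction}. The other new entries come from Theorem \ref{thm:balls}, with $t=2$ for $e=3Q$ and $t=4$ for $e=5Q$. We do not claim that these bounds are attained.
\end{remark}

\begin{remark}
One may also apply the sphere-packing bound with radius $t$ to $\mathcal C$ punctured to a length $N$, where $e+2t+1\leq N\leq n$. It states that
\[
\sum_{i=0}^t\binom Ni(Q-1)^i\leq Q^N/q^k.
\]
The left-hand side is at most $Q^{2t}\exp(N/Q)$ and the right-hand side is at least $RQ^{2t}$. So this bound excludes nothing while $n\leq Q\ln R$, a range that contains the whole table. For much larger $e$ it does apply, and it is then stronger than ours.
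\end{remark}

\section{Binary codes: the case $r_0=1$ and $e\geq3$ (i.e. $k>3r$)}

In this section $q=2$ and $r_0=1$, so $Q=2^r\geq4$. We will reduce to $e=3$ and exclude the following configuration.

\begin{proposition}\label{prop:binary}
Let $r\geq2$. There is no family $U_1,\ldots,U_{2Q}$ of $(2r+1)$-dimensional subspaces of $W=\F_2^{3r+1}$ such that every nonzero vector lies in at most three of them.
\end{proposition}

The proof sets a congruence against a second moment. Arguments of this kind underlie the Drake--Freeman bound \cite{drake}, and also the restrictions on translation generalized quadrangles in even characteristic \cite[Section 8.7]{payne}, which are the closest precedent known to us.

\subsection{Structure of a hypothetical family}

Assume that such a family exists. For $z=1,2,3$, let $A_z$ be the set of nonzero vectors that lie in exactly $z$ of its members. Write $U_{ij}=U_i\cap U_j$, and let $\one_A$ be the indicator function of a set $A\subseteq W$.

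\begin{lemma}\label{lem:counts}
We have $|U_{ij}|=2Q$ for all $i\neq j$. Moreover, $|A_2\cap U_i|=2Q-1$ for all $i$, and
\[
|A_1|=2Q(Q-1),\qquad |A_2|=Q(2Q-1).
\]
\end{lemma}

\begin{proof}
Clearly $\dim U_{ij}\geq r+1$. Suppose that $U_{ij}$ contains a subspace of dimension $r+2$. The other $2Q-2$ members meet it in subspaces of dimension at least $2$ with pairwise trivial intersections. Then $3(2Q-2)\leq4Q-1$, which is false for $Q\geq4$. Hence $|U_{ij}|=2Q$.

The $2Q-2$ sets $(U_{ij}\cap U_l)\setminus\{0\}$ with $l\neq i,j$ are nonempty, disjoint and of odd size. They lie in a set of size $2Q-1$. So each of them is a single vector, and exactly one vector of $U_{ij}$ belongs to $A_2$. It follows that $|A_2|=\binom{2Q}2$, $|A_2\cap U_i|=2Q-1$ and $|A_3\cap U_i|=\binom{2Q-1}2$. Therefore
\[
|A_1\cap U_i|=2Q^2-1-(2Q-1)-\binom{2Q-1}{2}=Q-1,
\]
and summing over $i$ gives $|A_1|$.
\end{proof}

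We need a classical fact on Reed--Muller codes \cite[Ch.~13, \S4]{macwilliams}: if a polynomial function $\F_2^m\to\F_2$ of degree at most $r$ is nonzero at exactly $2^{m-r}$ points, then these points form an affine subspace.

\begin{lemma}\label{lem:subspace}
For every $i$, the set $L_i=(A_2\cap U_i)\cup\{0\}$ is a subspace of size $2Q$.
\end{lemma}

\begin{proof}
Consider the function $\sum_{j\neq i}\one_{U_{ij}}$ on $U_i\cong\F_2^{2r+1}$. Its value is $z-1$ on $A_z\cap U_i$ and $2Q-1$ at $0$. So its reduction modulo $2$ is $\one_{L_i}$. Each $U_{ij}$ has codimension $r$ in $U_i$, so this reduction is a polynomial function of degree at most $r$. By Lemma \ref{lem:counts}, $|L_i|=2^{r+1}$. Hence $L_i$ is an affine subspace, and it contains $0$.
\end{proof}

For $f:W\to\mathbb Z$, define $\widehat f(\mathbf y)=\sum_{\mathbf u\in W}f(\mathbf u)(-1)^{\mathbf u\cdot\mathbf y}$. If $U$ is a subspace, then $\widehat{\one_U}=|U|\,\one_{U^\perp}$. Put
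\[
a_z=\widehat{\one_{A_z}},\qquad \Phi=\frac{a_1-a_2}{Q},\qquad H=\bigcup_{i=1}^{2Q}U_i^\perp.
\]

\begin{lemma}\label{lem:congruence}
The value $\Phi(\mathbf y)$ is an odd integer for every $\mathbf y\in W$. If $\mathbf y\notin H$, then $\Phi(\mathbf y)\equiv1\pmod6$.
\end{lemma}

\begin{proof}
Evaluating both sides at each vector shows that
\begin{align}
\sum_i\one_{U_i}&=\one_{A_1}+2\cdot\one_{A_2}+3\cdot\one_{A_3}+2Q\,\one_{\{0\}},\label{eq:first}\\
\sum_{i<j}\one_{U_{ij}}&=\one_{A_2}+3\cdot\one_{A_3}+Q(2Q-1)\one_{\{0\}},\label{eq:second}\\
\sum_i\one_{L_i}&=2\cdot\one_{A_2}+2Q\,\one_{\{0\}}.\label{eq:third}
\end{align}
By Lemmas \ref{lem:counts} and \ref{lem:subspace}, every set on the left is a subspace whose size is a multiple of $2Q$. So the transforms of all three functions take values in $2Q\mathbb Z$. The difference of (\ref{eq:first}) and (\ref{eq:second}) gives
\[
a_1+a_2+Q(3-2Q)\equiv0\pmod{2Q},
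\]
and (\ref{eq:third}) gives $2a_2\equiv0\pmod{2Q}$. Hence $a_1-a_2\equiv Q\pmod{2Q}$, which is the first claim.

If $\mathbf y\notin H$, then the transform of (\ref{eq:first}) vanishes at $\mathbf y$. That is,
\[
Q\big(\Phi(\mathbf y)+2\big)+3\big(a_2(\mathbf y)+a_3(\mathbf y)\big)=0.
\]
Since $3\nmid Q$, we get $\Phi(\mathbf y)\equiv1\pmod3$, and the second claim follows.
\end{proof}

\subsection{The bound}

\begin{proof}[Proof of Proposition \ref{prop:binary}]
We have $|W|=2Q^3$. The function $\one_{A_1}-\one_{A_2}$ vanishes at $0$, so $\sum_{\mathbf y}\Phi(\mathbf y)=0$. By Parseval's identity and Lemma \ref{lem:counts},
\[
\sum_{\mathbf y}\Phi(\mathbf y)^2=\frac{|W|}{Q^2}\big(|A_1|+|A_2|\big)=8Q^3-6Q^2.
\]
Therefore
\[
\sum_{\mathbf y}\Big(9-\big(\Phi(\mathbf y)+2\big)^2\Big)=5|W|-(8Q^3-6Q^2)=2Q^3+6Q^2.
\]
By Lemma \ref{lem:congruence}, every summand is at most $8$, and those with $\mathbf y\notin H$ are at most $0$. Since $|U_i^\perp|=Q$, we have $|H|\leq2Q(Q-1)+1$. Hence
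\[
2Q^3+6Q^2\leq16Q^2-16Q+8.
\]
This is equivalent to $(Q-1)(Q-2)^2\leq0$, which is false for $Q\geq4$.
\end{proof}

\begin{theorem}\label{thm:binary}
Let $\mathcal C\subseteq\F_2^{rn}$ be a QMDS code of type $[n,r,k,d]$, where $r\geq2$, $k=er+1$ and $e\geq3$. Then
\[
n\leq2^{r+1}+e-4.
\]
\end{theorem}

\begin{proof}
Suppose that $n\geq2Q+e-3$, and let $U_1,\ldots,U_n$ be the subspaces associated with $\mathcal C$ in Section 2. Choose disjoint sets $T,J\subseteq[n]$ with $|T|=e-3$ and $|J|=2Q$. By Lemma \ref{lem:dimensions}, $U_T$ contains a subspace $W$ of dimension $3r+1$. For each $i\in J$, choose a subspace of $W\cap U_i$ of dimension $2r+1$. A vector lying in four of the chosen subspaces lies in $e+1$ of the $U_i$, so it is zero. This contradicts Proposition \ref{prop:binary}.
\end{proof}

\begin{remark}
Since $\mu_2(r+1,1)=2^{r+1}-1$, Theorem \ref{thm:binary} improves (\ref{eq:source}) by $2$. The hypothesis $e\geq3$ is necessary, because (\ref{eq:source}) is attained for $e=1$ and $e=2$ \cite[Ths.~23 and 24]{blp}. For $r=2$ and $e=3$ the theorem gives the known value $n\leq7$, which is attained by an additive quaternary code of length $7$, size $2^7$ and distance $4$ \cite{blokhuis}. So the constant $4$ cannot be increased in general. We do not know whether the bound is attained for any $r\geq3$.
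\end{remark}

\end{document}
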